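# What the Throttle Adds to Zermelo Navigation: Worst-Case Winds for Time-Fuel-Optimal Cruise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much the throttle can save, in the two-control cruise problem of Jafarimoghaddam and Soler, over Zermelo navigation at a constant airspeed. The wind is any steady field bounded by a number $W$ below the minimum airspeed, and the heading is free. Speed changes may be instantaneous, a relaxation that contains the flights of the original model.

We first determine, up to locally uniform limits, all functions $T(V)$ that occur as the minimum time at airspeed $V$ between two given points. For BADA-type aircraft of variable mass, we deduce that the throttle gains most in a full headwind followed by a full tailwind, and we bound the gain explicitly. With the mass frozen, we find the exact worst-case gain, which is $O(W^2)$. In that setting we also find the exact worst-case loss from reusing the optimal route of another time-fuel weight. This loss is of first order in $W$ whenever the two still-air cruise speeds differ.

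## I. Introduction

A flight planner can lower the direct operating cost of a cruise by choosing the route and by varying the airspeed along it. Optimizing both is much harder than optimizing the route alone, so it is useful to know beforehand how much the joint problem can gain.

The minimum-time route at constant airspeed was characterized by Zermelo [1], and was combined with a choice of cruise altitudes in [2]. On a straight route, the throttle was analyzed as a singular control in [3], and with a uniform wind in [4]. The effect of a uniform wind on the best-range speed is classical [5].

Jafarimoghaddam and Soler [6] treated both controls in an arbitrary wind. They showed that the heading obeys Zermelo's identity and derived a feedback for the singular throttle. In their case study, the route hardly changes with the time-fuel weight. A reduced model with airspeed as a control followed in [7]. The closest work on our question is [8], where simulated transatlantic flights with fixed arrival time save about 0.5% of fuel on average by varying the airspeed. At constant airspeed, the ratio $(V+W)/(V-W)$ was used in [9] to bound the length of optimal routes.

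These works give optimality conditions, or comparisons in particular winds. To our knowledge, none determines how much the second control can be worth over all winds of a given strength, or which wind makes it worth most.

We answer these questions with instantaneous speed changes allowed. The key fact is that $(V^2-W^2)T(V)$ is concave. Apart from two obvious bounds, this is the only restriction on $T$, up to limits (Theorem 1). It yields the worst wind and an explicit bound for variable mass (Theorems 2 and 3). For frozen mass, Theorem 4 gives the sharp constant, and Theorem 5 gives the sharp penalty for using a route with a weight other than its own.

## II. Problem Statement

With $r=(x,y)$, the model of [6] is

$$
\dot r=v(\cos\chi,\sin\chi)+w(r),\qquad
\dot v=\frac{\Pi T_{max}-D(m,v)}{m},\qquad
\dot m=-\Pi C_s(v)T_{max}. \tag{1}
$$

The controls are the heading $\chi$ and the throttle $\Pi$. The end points are distinct, $m(0)=m_0$, and $t_f$ is free. As in the case study of [6], the heading is unconstrained and $v(0)=v(t_f)=v_0$. Speed limits confine $v$ to $I=[v_{min},v_{max}]$. The direct operating cost is

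$$
C=\alpha t_f+(1-\alpha)\big(m_0-m(t_f)\big),\qquad 0\le\alpha\le1, \tag{2}
$$

which differs from the objective of [6] by a constant. Throughout, $0<W<v_{min}$, and a *wind* is a continuous field on $\mathbb R^2$ with $|w|\le W$.

### A. Reduced Form

We remove the throttle by a change of state of Kelley's type [10]. Put $E(v)=\exp\int_{v_0}^vC_s$ and $M=mE(v)$. Then Eq. (1) gives, exactly,

$$
\dot M=-f(M,v),\qquad f(M,v)=E(v)\,C_s(v)\,D\big(M/E(v),v\big). \tag{3}
$$

Since $M=m$ at both ends,

$$
C=\int_0^{t_f}\big[\alpha+(1-\alpha)f(M,v)\big]\,dt. \tag{4}
$$

A *flight* is a Lipschitz path $r(t)$ between the end points, with a measurable airspeed $v(t)=|\dot r-w(r)|\in I$. Its cost is given by Eqs. (3)–(4) with $M(0)=m_0$. We write $C^*$ for the infimum of this cost.

We fix a lowest mass $M_e\le m_0$ and set $f(M,v)=f(M_e,v)$ for $M<M_e$. Every admissible trajectory of Eq. (1) with $M\ge M_e$ is then a flight with the same cost. Hence lower bounds on $C^*$ apply to it, whatever the throttle limits.

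The case $M_e=m_0$ is called *frozen mass*. It models flights that burn a small part of the aircraft's mass.

We assume the following, which Sec. IV verifies for the aircraft model of [6].

- **(A1)** $f$ is positive, Lipschitz, and nondecreasing in $M$.
- **(A2)** If $v_1>v_2$, then $f(M,v_1)/f(M,v_2)$ is nonincreasing in $M$.
- **(A3)** $f(m_0,\cdot)$ is $C^2$, with $f_{vv}>0$ and $vf_{vv}\ge f_v$.

### B. Flights at Constant Airspeed

A *route* $\Gamma$ is a rectifiable ground track, with arclength $\ell$ and unit tangent $e$. Let $w_\parallel$ and $w_\perp$ be the wind components along and across it. At airspeed $V>W$, the ground speed is the positive root of $|qe-w|=V$:

$$
q(V)=w_\parallel+\sqrt{V^2-w_\perp^2}\in[V-W,V+W]. \tag{5}
$$

The flight time is $T_\Gamma(V)=\int_\Gamma d\ell/q(V)$, and Zermelo's minimum time is $T(V)=\inf_\Gamma T_\Gamma(V)$.

Let $\Psi_V(\tau)$ be the cost of flying for a time $\tau$ at airspeed $V$. It is independent of the wind. By (A1), it is increasing and concave, with $\Psi_V(0)=0$. The best constant-airspeed cost is

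$$
Z=\inf_{V\in I}\Psi_V\big(T(V)\big). \tag{6}
$$

The ratio $Z/C^*$ measures what varying the airspeed adds.

A constant airspeed is held in Eq. (1) by $\Pi=D/T_{max}$. If this setting is allowed and $V=v_0$, the flight is admissible in the original problem. If $V\ne v_0$, Eq. (6) treats the speed changes at the two ends as instantaneous.

## III. Worth of the Controls

### A. The Heading Angle Alone

Call a function $N$ on $(W,\infty)$ an *$L$-profile* if it is concave and

$$
L(V-W)\le N(V)\le L(V+W).
$$

**Theorem 1.** *Let the end points be at distance $L$. In every wind, $(V^2-W^2)T(V)$ is an $L$-profile. Conversely, every $L$-profile is a locally uniform limit of such functions for smooth winds.*

The proof uses two lemmas.

**Lemma 1.** *The function $(V^2-W^2)/q(V)$ is a $1$-profile. Every supporting line of an $L$-profile has the form $a(V-W)+b(V+W)$ with $a,b\ge0$.*

*Proof.* From Eq. (5),

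$$
\frac{V^2-W^2}{q(V)}=\sqrt{V^2-w_\perp^2}-w_\parallel-\frac{W^2-|w|^2}{q(V)}.
$$

The square root is concave. Thus $q$ is positive and concave, $1/q$ is convex, and the right side is concave. The two bounds follow from Eq. (5).

Now take a supporting line of an $L$-profile $N$ at $v$. It lies above $L(V-W)$ on $(W,\infty)$. Hence its slope is at least $L$, and its value $2Wb$ at $V=W$ is nonnegative. Its value $-2Wa$ at $V=-W$ is at most $N(v)-L(v+W)\le0$. ∎

Taking the tangent at $v$ in Lemma 1, we obtain $\theta\in[0,1]$, continuous in $(w,e,v)$, such that

$$
\frac{q(v)}{q(V)}\le\theta\,\frac{v+W}{V+W}+(1-\theta)\,\frac{v-W}{V-W}\qquad\text{for all }V>W. \tag{7}
$$

In words, any piece of a route can be traded for a mixture of full tailwind and full headwind. The mixture takes the same time at airspeed $v$, and at least as long at every other airspeed.

For a continuous running cost $G(v)>0$ on a compact set of airspeeds above $W$, define

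$$
g_\pm=\min_v\frac{G(v)}{v\pm W}. \tag{8}
$$

These are the least costs per unit distance in a full tailwind ($+$) and a full headwind ($-$).

For $\lambda\ge1$, the *tent* is the symmetric two-segment path of length $\lambda L$ from $(0,0)$ to $(L,0)$ in the upper half-plane.

**Lemma 2.** *For small $\delta>0$ there is a smooth wind, equal to $(-W,0)$ outside a compact subset of the slab $0<x<L$, with the following properties for every such $G$.*

*(a) The straight route can be flown at cost at most $Lg_-$, and the tent at cost at most $\lambda Lg_++4\delta g_-$.*

*(b) Every route crossing the slab from left to right has numbers $a,b\ge0$, independent of $G$, such that*

$$
a/\lambda+b\ge L-4\delta,\qquad \text{cost inside the slab}\ \ge\ ag_++bg_-. \tag{9}
$$

*Proof.* In each half of the slab, let $\mathbf t$ be the direction of the tent, $\mathbf n$ its unit normal, and $\eta$ the signed distance from its line. Let $e_x=(1,0)$ and take

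$$
w=W\big(\kappa\,\mathbf t-(1-\kappa)e_x\big).
$$

Here $\kappa$ is a smooth cutoff with values in $[0,1]$, supported in the open half-slab and in the strip $|\eta|<\delta$. It equals $1$ on the segment, except for a length $\delta$ at each end. This gives (a).

For (b), take a subarc that crosses the half-slab without leaving it. Define

$$
u=x-(\mathbf n\cdot e_x)\max\{-\delta,\min\{\eta,\delta\}\}.
$$

Along the subarc, $u$ increases by at least $L/2-2\delta$. Inside the strip $\nabla u=\mathbf t/\lambda$, and elsewhere $du=dx$ almost everywhere along the route.

Let $a$ be the length inside the strip and $b$ the integral of $(dx)_+$ outside it, both summed over the two halves. The first inequality follows. Inside the strip, the cost per unit length is at least $g_+$. Outside it, $G(v)\ge g_-(v-W)\ge g_-(\dot x)_+$. This gives the second inequality. ∎

*Proof of Theorem 1.* By Lemma 1, $(V^2-W^2)T_\Gamma(V)$ is concave for each route, and so is the infimum over routes. Also $L/(V+W)\le T(V)\le L/(V-W)$. This proves the first claim.

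For the converse, let $N$ be an $L$-profile, and put

$$
s=\frac{V+W}{V-W}\in(1,\infty),\qquad p(s)=\frac{N(V)}{V-W}.
$$

By Lemma 1, $p$ is an infimum of functions $a+bs$ with $b\ge0$. Moreover $L\le p(s)\le Ls$. Hence $p(1+)=L$, and the right derivative $p'$ is nonincreasing with values in $[0,L]$.

For $0<x<L$, let $\lambda(x)=\sup(\{1\}\cup\{s:p'(s)>x\})$. Then

$$
\int_0^L\min\{s,\lambda(x)\}\,dx=L+\int_1^sp'=p(s).
$$

On any bounded range of $s$, it follows that $p$ is a uniform limit of finite sums $\sum_iL_i\min\{s,\lambda_i\}$, with $\sum_iL_i=L$ and $1\le\lambda_i<\infty$.

Place the winds of Lemma 2 with parameters $(L_i,\lambda_i)$ side by side. Apply the lemma with $G=1$ and the single airspeed $V$. As $\delta\to0$,

$$
(V+W)\,T(V)\to\sum_iL_i\min\{s,\lambda_i\},
$$

locally uniformly in $V$. ∎

### B. The Throttle Setting

A *two-leg flight* with lengths $(a,b)$ is a speed history $v(t)\in I$, together with a time $t_1$, such that

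$$
b=\int_0^{t_1}(v-W)\,dt,\qquad a=\int_{t_1}^{t_f}(v+W)\,dt.
$$

It covers a distance $b$ in a full headwind and then a distance $a$ in a full tailwind. Let $C_2(a,b)$ be the infimum of the cost of such flights, and put

$$
T_{a,b}(V)=\frac a{V+W}+\frac b{V-W},\qquad Z_2(a,b)=\min_{V\in I}\Psi_V\big(T_{a,b}(V)\big).
$$

**Theorem 2.** *Assume (A1) and (A2).*

*(i) For every flight in every wind, there is a two-leg flight that has the same duration, burns no more fuel, and satisfies $T_{a,b}(V)\ge T(V)$ for all $V>W$.*

*(ii) For every two-leg flight and every $\varepsilon>0$, there are a smooth divergence-free wind and two end points joined by a flight with the same speed history, such that $T\ge T_{a,b}-\varepsilon$ on $I$.*

*Consequently, for every $\alpha$,*

$$
\sup_{\text{winds, end points}}\frac Z{C^*}=\sup_{a,b\ge0,\ a+b>0}\frac{Z_2(a,b)}{C_2(a,b)}, \tag{10}
$$

*and the left side is unchanged if only smooth divergence-free winds are allowed.*

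*Proof.* (i) Along the given flight, $d\ell=q(v(t))\,dt$. Integrating Eq. (7) gives

$$
T(V)\le T_{a_0,b}(V),\qquad a_0=\int\theta(v+W)\,dt,\quad b=\int(1-\theta)(v-W)\,dt. \tag{11}
$$

Let $v^\downarrow$ be the nonincreasing rearrangement of $v$ on $[0,t_f]$. Choose $t_1$ with $\int_0^{t_1}(v^\downarrow-W)\,dt=b$, and put $a=\int_{t_1}^{t_f}(v^\downarrow+W)\,dt$.

Let $\hat v\in I$ separate the values of $v^\downarrow$ before and after $t_1$, and let $\hat s=(\hat v+W)/(\hat v-W)$. As in the bathtub principle [11],

$$
a_0+\hat sb\le\int_0^{t_f}\max\{v+W,\ \hat s(v-W)\}\,dt=a+\hat sb.
$$

Thus $a\ge a_0$, and $T\le T_{a,b}$.

It remains to show that $v^\downarrow$ burns no more fuel than $v$. Consider speeds $v_1>v_2$, held consecutively for times $\tau_1$ and $\tau_2$. Measure the fuel burnt by

$$
Y=\int_M^{m_0}\frac{d\mu}{f(\mu,v_2)}.
$$

At speed $v_2$ we have $\dot Y=1$. At speed $v_1$, $\dot Y$ is a nondecreasing function of $Y$, by (A2). The gap between two solutions therefore cannot shrink, so the time-$\tau_1$ flow $\phi$ satisfies $\phi(Y+\tau_2)\ge\phi(Y)+\tau_2$. Hence flying the faster speed first burns no more fuel.

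The rest of the flight preserves the order of the masses. Successive exchanges thus prove the claim for step functions. It extends to measurable $v$, because rearrangement is a contraction in $L^1$ and $M(t_f)$ is continuous in $v\in L^1$ by Gronwall's inequality.

(ii) Let $\kappa(x)$ rise smoothly from $0$ on $x\le b$ to $1$ on $x\ge b+\delta$, with $0\le\kappa'\le2/\delta$. Put $W'=W/\sqrt{1+16\delta^2}$ and

$$
w=W'\Big(-1+2\kappa(x)\,\mathrm{sech}^2\frac y{\delta^2},\ \ -2\delta^2\kappa'(x)\tanh\frac y{\delta^2}\Big).
$$

This field is divergence-free and bounded by $W$.

Fly the given speed history from the origin with $\chi=0$. The aircraft stays on the axis, reaches $x=b$ at time $t_1-O(\delta^2)$, and spends a time $O(\delta)$ in $b<x<b+\delta$. It ends at $x=a+b+O(\delta)$, which we take as the destination.

Any flight at airspeed $V$ has $\dot x\le V-W'$ where $x\le b$, and $\dot x\le V+W$ elsewhere. Hence $T\ge T_{a,b}-O(\delta)$ on $I$.

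Finally, (i) gives "$\le$" in Eq. (10), and (ii) gives "$\ge$". ∎

For $\alpha=0$, the worst case reduces to quadratures. Let $g_\pm(M)$ be given by Eq. (8) with $G=f(M,\cdot)$. On each leg, the distance per unit of fuel is at most $1/g_\pm(M)$, with equality at the minimizing speed. Therefore, over all winds and end points for which some flight burns the fuel $c$,

$$
\sup Z=\max_{m_0-c\le M_1\le m_0}Z_2\Big(\int_{m_0-c}^{M_1}\frac{dM}{g_+(M)},\ \int_{M_1}^{m_0}\frac{dM}{g_-(M)}\Big).
$$

We next give a bound in which the airspeed is chosen without knowing the wind. For $V\in I$, define

$$
P_V(v)=\max_\pm\frac{v\pm W}{V\pm W},\qquad
R(V)=\max_{v,M,\nu}\ P_V(v)\,\frac{\alpha+(1-\alpha)\nu f(M,V)}{\alpha+(1-\alpha)\nu f(M,v)}. \tag{12}
$$

The maximum is over $v\in I$, $M_e\le M\le m_0$, and $f(M_e,V)/f(M,V)\le\nu\le1$. Taking $v=V$ shows that $R(V)\ge1$.

**Theorem 3.** *Assume (A1). In every wind, for all end points and all $V\in I$,*

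$$
\Psi_V\big(T(V)\big)\le R(V)\,C^*.
$$

*Proof.* Following the policy-comparison argument of dynamic programming, we differentiate the cost of finishing at airspeed $V$ along an arbitrary flight.

Put $\tau(t)=\int_t^{t_f}P_V(v)\,dt'$. By Eq. (11), $\tau(0)\ge T(V)$. Let $\phi_\tau$ be the flow of $\dot M=-f(M,V)$, and set

$$
\Psi(\tau,M)=\alpha\tau+(1-\alpha)\big(M-\phi_\tau(M)\big),\qquad
\nu=\frac{\partial\phi_\tau}{\partial M}=\frac{f(\phi_\tau(M),V)}{f(M,V)}.
$$

By (A1), $\nu$ lies in the range allowed in Eq. (12). If $M<M_e$, then $\nu=1$ and $f$ takes its values at $M_e$. Therefore

$$
\begin{aligned}
-\frac d{dt}\Psi(\tau,M)&=P_V(v)\big[\alpha+(1-\alpha)\nu f(M,V)\big]+(1-\alpha)(1-\nu)f(M,v)\\
&\le R(V)\big[\alpha+(1-\alpha)f(M,v)\big].
\end{aligned}
$$

Integration gives $\Psi_V(\tau(0))\le R(V)\,C$, and $\Psi_V$ is increasing. ∎

#### 1) The Special Case of Frozen Mass

Now let $G(v)=\alpha+(1-\alpha)f(m_0,v)$ on $I$. The lines $g_+(v+W)$ and $g_-(v-W)$ support the graph of $G$ from below. They are the classical tangents that give the best speeds $u_+$ in a tailwind and $u_-$ in a headwind. They meet at the point $(V^*,H)$, where

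$$
V^*=W\,\frac{g_-+g_+}{g_--g_+},\qquad H=\frac{2Wg_+g_-}{g_--g_+}. \tag{13}
$$

Each line is the higher of the two at its own point of contact. Hence $u_+\le V^*\le u_-$, and $V^*\in I$.

**Theorem 4.** *Assume frozen mass, (A1) and (A3). Then*

$$
\sup_{\text{winds}}\frac Z{C^*}=R^*:=\frac{G(V^*)}H\le1+\frac{W^2}{2(V^{*2}-W^2)}. \tag{14}
$$

*The single airspeed $V^*$ achieves the factor $R^*$ in every wind. On long flights, the supremum is approached in smooth divergence-free winds, even if the competing flight must start and end at $v_0$ and obey a given positive bound on $|\dot v|$.*

*Proof.* Eq. (12) becomes $R(V)=G(V)/\min_\pm g_\pm(V\pm W)$. Thus $R(V^*)=R^*$, and Theorem 3 gives the upper bound.

*Sharpness.* Suppose first that $R^*>1$, so that $u_+<V^*<u_-$. Put $k=G'(V^*)$. The convex function $G(v)-R^*g_\pm(v\pm W)$ vanishes at $V^*$ and is negative at $u_\pm$. Hence $R^*g_+<k<R^*g_-$. Since $R^*g_\pm=G(V^*)/(V^*\pm W)$, there is $\theta\in(0,1)$ with

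$$
\frac k{G(V^*)}=\frac\theta{V^*+W}+\frac{1-\theta}{V^*-W}. \tag{15}
$$

For $\tau>0$, take $a=\tau\theta(V^*+W)$ and $b=\tau(1-\theta)(V^*-W)$. Flying the legs at $u_-$ and $u_+$ costs $ag_++bg_-=\tau H$.

Write $z_\pm=(V\pm W)/(V^*\pm W)$. By convexity of $G$, Eq. (15), and the Cauchy–Schwarz inequality,

$$
G(V)\,T_{a,b}(V)\ge\tau G(V^*)\big(\theta z_++(1-\theta)z_-\big)\Big(\frac\theta{z_+}+\frac{1-\theta}{z_-}\Big)\ge\tau G(V^*).
$$

Thus $Z_2/C_2\ge R^*$. If $R^*=1$, the same conclusion holds with $b=0$. Theorem 2(ii) now gives the supremum. With frozen mass the ratio is unchanged by rescaling space, so the distance between the end points is immaterial.

To meet the speed conditions, replace the three speed jumps by ramps of a fixed small slope. This changes the cost and the leg lengths by amounts bounded independently of $\tau$. Apply Theorem 2(ii) and let $\tau\to\infty$.

*The last inequality.* We may assume $R^*>1$, and we write $V=V^*$. By Eq. (15), $G(V)/k=V+d$ with $|d|\le W$. Put $S=\sqrt{V^2+2Vd+W^2}$, so that $|S-V|\le W$.

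By (A3), $G$ is convex as a function of $v^2$. Hence

$$
G(v)\ge\frac k{2V}\big(v^2+S^2-W^2\big)=\frac k{2V}\Big[(v-S\pm W)^2+2(S\mp W)(v\pm W)\Big],
$$

with equality at $v=V$. It follows that $H\ge(k/V)(S\mp W)(V\pm W)$. Whenever $S\mp W>0$, we obtain

$$
R^*-1\le\frac{(V-S\pm W)^2}{2(S\mp W)(V\pm W)}.
$$

If $S\ge V$, the upper signs give Eq. (14). If $S\le V$, the lower signs give $\zeta^2/[2(V+\zeta)(V-W)]$, with $\zeta=S+W-V\in[0,W]$. This is largest at $\zeta=W$. ∎

The last inequality in Eq. (14) is an equality when $G$ is proportional to $v^2+\bar v^2$ and both tangent points lie in $I$. In that case $V^{*2}=\bar v^2+W^2$ and $R^*=1+W^2/(2\bar v^2)$.

### C. The Route for Different $\alpha$

We keep the mass frozen and indicate the weight by a subscript. Let $C_\alpha(\Gamma)$ be the least cost of a flight along $\Gamma$. For $|z|\le W$, put

$$
g_\alpha(z)=\min_{v\in I}\frac{G_\alpha(v)}{v+z},\qquad \sigma_\alpha=\frac{g_\alpha(-W)}{g_\alpha(W)}.
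$$

The minimizing speed $u_\alpha(z)$ is unique by (A3), and hence continuous in $z$.

**Theorem 5.** *Assume frozen mass, (A1) and (A3), and let $\alpha<\beta$. In every wind, a route that is optimal for one of these weights is optimal for the other within the factor*

$$
K=\frac{\sigma_\alpha}{\sigma_\beta}=1+2W\Big(\frac1{u_\alpha(0)}-\frac1{u_\beta(0)}\Big)+o(W)\qquad(W\to0). \tag{16}
$$

*In both directions, $K$ is the best constant for smooth winds. For smooth divergence-free winds, the best constant is $K-O(W^{3/2})$.*

*Proof.* We have $C_\alpha(\Gamma)=\int_\Gamma F_\alpha\,d\ell$, where $F_\alpha=\min_vG_\alpha(v)/q(v)$. We claim that

$$
F_\alpha=\max_{|n|=1}(n\cdot e)\,g_\alpha(w\cdot n). \tag{17}
$$

The inequality "$\ge$" follows from $q(v)\,n\cdot e\le v+w\cdot n$.

For equality, let $v$ be a minimizing airspeed and $n$ the corresponding heading, so that $n\cdot e>0$. The line $u\mapsto(u+w\cdot n)/(n\cdot e)$ is tangent to $q$ at $v$. The function $G_\alpha-F_\alpha q$ is nonnegative on $I$ and vanishes at $v$. Replacing $q$ by its tangent gives a convex function with the same value and derivative at $v$, which is therefore also nonnegative on $I$. This proves Eq. (17).

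By Eq. (17), the cost is a length functional with a continuous, positive integrand that is convex in the velocity. Optimal routes therefore exist by the direct method.

*Upper bound.* Compare the speeds $u_\alpha(z)$ and $u_\beta(z)$ under both weights. Multiplying the two optimality inequalities by $1-\beta$ and $1-\alpha$ and adding gives $u_\beta(z)\ge u_\alpha(z)$. For $\rho=g_\beta/g_\alpha$, the envelope theorem then gives

$$
(\ln\rho)'(z)=\frac1{u_\alpha(z)+z}-\frac1{u_\beta(z)+z}\ge0.
$$

By Eq. (17), every route satisfies

$$
\rho(-W)\,C_\alpha(\Gamma)\le C_\beta(\Gamma)\le\rho(W)\,C_\alpha(\Gamma).
$$

Since $\rho(W)/\rho(-W)=K$, the bound follows in both directions. Integrating $(\ln\rho)'$ gives the expansion in Eq. (16).

*Sharpness.* Let $K>1$, and use Lemma 2 with $\sigma_\beta<\lambda<\sigma_\alpha$. Comparing an $\alpha$-optimal route with the tent gives

$$
a+\sigma_\alpha b\le\lambda L+O(\delta),\qquad a+\lambda b\ge\lambda L-O(\delta). \tag{18}
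$$

So $b=O(\delta)$ and $a\ge\lambda L-O(\delta)$. At weight $\beta$, this route costs at least $\lambda Lg_\beta(W)-O(\delta)$, while the straight route costs at most $Lg_\beta(-W)$. The ratio is at least $\lambda/\sigma_\beta-O(\delta)$. Let $\delta\to0$ and then $\lambda\uparrow\sigma_\alpha$.

Similarly, a $\beta$-optimal route has $a+\sigma_\beta b\le\sigma_\beta L$. By Eq. (9), $a=O(\delta)$ and $b\ge L-O(\delta)$. At weight $\alpha$, it costs at least $\sigma_\alpha/\lambda-O(\delta)$ times as much as the tent. Let $\delta\to0$ and then $\lambda\downarrow\sigma_\beta$.

*Divergence-free winds.* In each half-slab, use instead

$$
w=W'\Big(-e_x+\frac2\lambda\nabla^\perp\big[\delta^2\kappa(x)\,h(\eta/\delta^2)\big]\Big),
$$

where $\perp$ is the rotation taking $\mathbf n$ to $\mathbf t$. Here $h$ is smooth, $h'$ is supported in $[-1,1]$, and $0\le h'\le1=h'(0)$. The cutoff $\kappa\in[0,1]$ vanishes near the ends of the half-slab, equals $1$ beyond distance $\delta$ from them, and has $\kappa'=O(1/\delta)$.

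Since $|-e_x+\mu\mathbf t|\le1$ for $0\le\mu\le2/\lambda$, some $W'=W(1-O(\delta))$ ensures $|w|\le W$. Outside the strips, $w=-We_x+O(\delta)$. So the cost bound in Eq. (9) holds up to a factor $1-O(\delta)$.

On the tent, apart from a length $O(\delta)$, we have $w_\parallel=W/\lambda+O(\delta)$. Since $\lambda\le\sigma_\alpha=1+O(W)$, the tent costs at most $\lambda Lg_+(1+O(W^2))+O(\delta)$.

For $\beta$-optimal routes, the previous argument now gives $K-O(W^2)$. For $\alpha$-optimal routes, take $\lambda=\sigma_\alpha-\varepsilon(\sigma_\alpha-\sigma_\beta)$ and let $\delta\to0$. The analogue of Eq. (18) gives $(\sigma_\alpha-\lambda)b=O(W^2)$. Hence

$$
a+\sigma_\beta b\ge\lambda L-(\lambda-\sigma_\beta)b\ge\lambda L-O(W^2/\varepsilon).
$$

The ratio is at least $K-O(\varepsilon W+W^2/\varepsilon)$. Choose $\varepsilon=\sqrt{W/v_{min}}$. ∎

## IV. Case Study

At a fixed altitude, the BADA3 model used in [6] has

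$$
D=k_1v^2+k_2m^2/v^2,\qquad C_s=C_{s_1}(1+v/C_{s_2}),
$$

with positive constants. Eq. (3) becomes

$$
f=C_s(v)\Big(k_1v^2E(v)+\frac{k_2M^2}{v^2E(v)}\Big).
$$

Assumption (A1) is immediate. The ratio of the second term to the first is $M^2$ times a decreasing function of $v$, which gives (A2).

For (A3), $f$ is a positive combination of $v^2E$, $v^3E$, $v^{-1}/E$ and $v^{-2}/E$. For $\varphi=v^jE$ with $j\ge2$,

$$
\frac{v\varphi''}{\varphi}=\frac{j^2-j}v+2jC_s+vC_s^2+vC_s'\ge\frac jv+C_s=\frac{\varphi'}\varphi>0.
$$

For $\varphi=v^{-j}/E$ with $j\ge1$, we have $\varphi'<0$ and

$$
\frac{\varphi''}\varphi=\Big(\frac jv+C_s\Big)^2+\frac j{v^2}-C_s'>0,
$$

because $C_s'\le C_s/v$. Thus (A1)–(A3) hold for every aircraft of this form.

## V. Computational Algorithm

Theorem 3 brackets the two-control optimum with one classical computation. First, choose $V$ to minimize $R(V)$, which requires only the aircraft data, $\alpha$ and $W$. Then compute the global minimum time $T(V)$, for example by an eikonal method [12]. This gives

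$$
\Psi_V\big(T(V)\big)/R(V)\le C^*\le\Psi_V\big(T(V)\big).
$$

The left side bounds the cost of every admissible trajectory of Eq. (1) with $M\ge M_e$. It can therefore certify that an extremal computed as in [6] is close to globally optimal.

### A. Special Case with a Common Route

Suppose that a minimum-time route $\Gamma$ for airspeed $U$ is reused at airspeed $V$. Applying Eq. (7) twice gives $T_\Gamma(V)\le P_V(U)P_U(V)\,T(V)$. By concavity of $\Psi_V$,

$$
\Psi_V\big(T_\Gamma(V)\big)\le P_V(U)\,P_U(V)\,R(V)\,C^*.
$$

This bound holds for variable mass. For $U\le V$, the extra factor is the cross-ratio $\frac{(U+W)(V-W)}{(U-W)(V+W)}$.

## VI. Numerical Results

We evaluate the formulas for the medium-haul aircraft of [6], [13] at 10 km. In SI units, $k_1\approx0.6120$, $k_2\approx0.1785$, $C_{s_1}=1.055\times10^{-5}$ and $C_{s_2}=441.54$. We take $m_0=59000$ kg, $v_0=200$ m/s, $W=40$ m/s and $I=[200,280]$ m/s. The upper limit is just below the top speed in level flight, since the case study of [6] imposes no Mach limit. The table gives rounded values for frozen mass.

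| $\alpha$ | $V^*$ (m/s) | $R^*-1$ | $\sigma_\alpha$ |
|---|---|---|---|
| 0 | 215 | 0.49% | 1.46 |
| 0.1 | 224 | 0.53% | 1.43 |
| 0.3 | 252 | 0.55% | 1.38 |
| 0.5 | 280 | 0.01% | 1.33 |

For these weights, one constant airspeed costs less than 0.6% above the optimum in every wind of at most 40 m/s. For variable mass, with $\alpha=0$ and $M_e=54000$ kg, Eq. (12) gives $R(V)<1.01$ at $V=210.5$ m/s.

The weights $0.1$ and $0.5$ give nearly identical routes in Fig. 9 of [6]. For the same pair, Theorem 5 gives $K\approx1.075$. In the worst wind, reusing the route therefore costs about 7.5%, even after the airspeed is reoptimized. Our extremal winds contain narrow jets, so this does not conflict with that figure. It shows that a bound on wind speed alone cannot explain it.

## VII. Conclusion and Future Works

The concavity of $(V^2-W^2)T(V)$ reduces the worst case over all steady winds bounded by $W$ to a headwind followed by a tailwind, when speed changes may be instantaneous. With frozen mass, varying the airspeed gains at most a second-order amount in $W$, whereas matching the route to the weight can gain a first-order amount.

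Three questions remain open: the exact constant of Theorem 5 for divergence-free winds, the sharp constants under an additional bound on the wind gradient, and the exact worst case when variable mass and throttle limits are both retained.
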